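# A SHORT PROOF OF THE COMPARISON THEOREM FOR VARIATIONAL AND EXTENDED SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorems of Revalski and Théra comparing the pointwise, extended and variational sums of two maximal monotone operators. The space is reflexive, and its norm and the dual norm are strictly convex. The proof consists of one explicit estimate of the distance to the graph of the sum of the Yosida regularizations. This estimate also gives García's theorem that the variational sum always contains the extended sum, and leads to the sum formula for subdifferentials of two proper lower semicontinuous convex functions whose domains meet.

**Keywords:** maximal monotone operators, variational sum, extended sum, enlargements, Yosida regularization

**AMS subject classification:** 47H05, 52A41, 26B25

## 1 Introduction

In [10], Revalski and Théra carried the variational sum of Attouch, Baillon and Théra [1] from Hilbert spaces to reflexive Banach spaces, and compared it with their extended sum [11]. Both notions are substitutes for the pointwise sum $A+B$ of two maximal monotone operators, which may fail to be maximal. The first is a limit of sums of Yosida regularizations, and the second is built from enlargements. The main result of [10] says that the variational sum contains the extended sum if the former is maximal monotone and the domains of $A$ and $B$ meet (Theorem 4.9 there), and that both sums equal $\overline{A+B}$ if this operator is maximal monotone (Theorem 4.12 there).

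These two statements have separate proofs in [10]. The first needs a preliminary lemma on the decay of the regularization terms. The second uses a priori bounds, weak cluster points and the Kadec-Klee property, together with a perturbation theorem from [2] when one of the parameters vanishes. Later, García [6] proved that the inclusion holds without the maximality of the variational sum; this is the closest earlier result. Lower limits of general sequences of maximal monotone operators were then studied in [7] and [4], again by bounding the solutions of a resolvent equation and passing to weak cluster points.

The purpose of this note is to replace these limiting arguments by an inequality which holds for each fixed value of the parameters. We work in a reflexive space whose norm and dual norm are strictly convex, which includes the setting of [10]. We complete one square and solve one resolvent equation. The only outside input for the comparison theorem is the pair of classical facts in Theorem 2.1, which [10] also takes as background. No sequence has to be bounded, no subsequence is extracted, and vanishing parameters are not a special case.

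Several ingredients are borrowed. Testing an enlargement at a resolvent point occurs in the proof of [10, Theorem 4.9]. The resolvent equation below is equation (3.1) of [7], and to our recollection it is already used in [6]. Passing from an enlargement to a nearby point of the graph is the idea of the Brøndsted-Rockafellar lemma of Torralba [14]. Our contribution is to join these through Lemma 3.1, which yields the estimate (4.1). We have not found that estimate in the literature. We did not have access to the full text of [6], whose results we quote from its abstract and from [7], so we make no line-by-line comparison with it.

Section 2 fixes the notation. In Section 3 we recall the extended sum and prove the lemma. Section 4 contains the estimate and the comparison theorem, and Section 5 treats subdifferentials.

## 2 Some preliminaries

In all that follows $X$ is a real reflexive Banach space, and the norms of $X$ and $X^*$ are strictly convex. The *duality mapping* $J:X\to X^*$ is then a bijection, characterized by

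$$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2 .$$

We identify an operator $T:X\rightrightarrows X^*$ with its graph. On $X\times X^*$ we use the norm $\max\{\|x\|,\|x^*\|\}$, and $d((x,x^*),T)$ is the distance from $(x,x^*)$ to $T$ in this norm. The operator $\overline T$ is defined by $\overline Tx:=\overline{Tx}$, the closure being taken in the norm of $X^*$.

Recall that $T$ is *monotone* if $\langle y-x,y^*-x^*\rangle\ge0$ for all $(x,x^*),(y,y^*)\in T$, and *maximal monotone* if, in addition, it has no proper monotone extension. We need the following classical result (see also Browder [3]).

**Theorem 2.1** (Rockafellar [12], Proposition 1 and Theorem 1) *Let $S,T:X\rightrightarrows X^*$ be maximal monotone.*

(a) *For $\lambda>0$, the operator $(T+\lambda J)^{-1}$ is single-valued, maximal monotone and defined on all of $X^*$.*

(b) *If $\mathrm{Dom}(T)=X$, then $S+T$ is maximal monotone.*

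The *Yosida regularization* of order $\lambda\ge0$ of a maximal monotone operator $A$ is $A_\lambda:=(A^{-1}+\lambda J^{-1})^{-1}$. Thus $A_0=A$ and, for every $\lambda\geq0$,

$$a^*\in A_\lambda z\iff a^*\in A(z-\lambda J^{-1}a^*). \tag{2.1}$$

Put $\mathcal I:=\{(\lambda,\mu):\lambda,\mu\ge0,\ \lambda+\mu>0\}$. By (a), applied to $A^{-1}$ in $X^*$, the operator $A_\lambda$ is maximal monotone and everywhere defined when $\lambda>0$. So, by (b), $A_\lambda+B_\mu$ is maximal monotone whenever $A,B$ are maximal monotone and $(\lambda,\mu)\in\mathcal I$. Applying (a) to a translate of this sum, we see that for all $(x,w^*)\in X\times X^*$ there is $z\in X$ with

$$w^*\in J(z-x)+A_\lambda z+B_\mu z. \tag{2.2}$$

## 3 Enlargements and the extended sum

For $\varepsilon\ge0$, the *$\varepsilon$-enlargement* of a monotone operator $A$ (see [5]) is given by

$$A^\varepsilon x:=\{u^*\in X^*:\langle y-x,y^*-u^*\rangle\ge-\varepsilon\ \text{ for all }(y,y^*)\in A\}.$$

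The *extended sum* [11] of two monotone operators is

$$(A\underset{ext}{+}B)(x):=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}.$$

Since $A\subset A^\varepsilon$ and $B\subset B^\varepsilon$, it contains $\overline{A+B}$.

The next lemma says that an element of an enlargement of $A$ lies in a slightly bigger enlargement of $A_\lambda$.

**Lemma 3.1** *Let $A$ be maximal monotone, $\varepsilon,\lambda\ge0$ and $u^*\in A^\varepsilon x$. Then*

$$\langle z-x,u^*-a^*\rangle\le\varepsilon+\frac\lambda4\|u^*\|^2\quad\text{for all }(z,a^*)\in A_\lambda .$$

**Proof:** Put $p:=J^{-1}a^*$. By (2.1) we have $(z-\lambda p,a^*)\in A$, so $\langle z-\lambda p-x,u^*-a^*\rangle\le\varepsilon$. It remains to note that

$$\langle p,u^*-a^*\rangle\le\|a^*\|\,\|u^*\|-\|a^*\|^2\le\tfrac14\|u^*\|^2 .\qquad\blacksquare$$

## 4 Comparison with the variational sum

In this section $A,B:X\rightrightarrows X^*$ are maximal monotone, and nothing is assumed about their domains. Limits in $(\lambda,\mu)$ are taken as $(\lambda,\mu)\to(0,0)$ in $\mathcal I$.

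The *variational sum* [1, 10] is the Painlevé-Kuratowski lower limit of the operators $A_\lambda+B_\mu$, that is,

$$A\underset{v}{+}B:=\Big\{(x,x^*):\ \lim_{\lambda,\mu}\,d\big((x,x^*),A_\lambda+B_\mu\big)=0\Big\}.$$

Their *upper limit* consists of the limits of sequences $(y_n,y_n^*)\in A_{\lambda_n}+B_{\mu_n}$ with $(\lambda_n,\mu_n)\to(0,0)$ in $\mathcal I$. The family *graph-converges* if the lower and upper limits agree. We begin with a standard observation (cf. [10, Proposition 4.6]).

**Proposition 4.1** *The operator $A\underset{v}{+}B$ is monotone. If it is maximal monotone, then $A_\lambda+B_\mu$ graph-converges to it.*

**Proof:** Let $(y,y^*)=\lim_n(y_n,y_n^*)$ be in the upper limit, with $(\lambda_n,\mu_n)$ as above, and let $(x,x^*)\in A\underset{v}{+}B$. Choose $(x_n,x_n^*)\in A_{\lambda_n}+B_{\mu_n}$ converging to $(x,x^*)$. Then

$$\langle y-x,y^*-x^*\rangle=\lim_n\langle y_n-x_n,y_n^*-x_n^*\rangle\ge0 .$$

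The upper limit contains the lower limit, so the latter is monotone. If it is maximal, the inequality forces $(y,y^*)\in A\underset{v}{+}B$. ■

The same proof works if $y_n^*\to y^*$ only weakly. Hence the convergence in Proposition 4.1 also holds when sequential weak convergence is used in $X^*$.

We come to the main step.

**Theorem 4.2** *Let $\varepsilon\ge0$, $u^*\in A^\varepsilon x$ and $v^*\in B^\varepsilon x$. Then, for every $(\lambda,\mu)\in\mathcal I$,*

$$d\big((x,u^*+v^*),A_\lambda+B_\mu\big)^2\le2\varepsilon+\frac\lambda4\|u^*\|^2+\frac\mu4\|v^*\|^2. \tag{4.1}$$

*Consequently, $A\underset{ext}{+}B\subset A\underset{v}{+}B$.*

**Proof:** By (2.2) there are $z\in X$, $a^*\in A_\lambda z$ and $b^*\in B_\mu z$ such that

$$J(z-x)=(u^*-a^*)+(v^*-b^*).$$

Since $J$ preserves norms, the point $(z,a^*+b^*)$ of $A_\lambda+B_\mu$ is at distance $\|z-x\|$ from $(x,u^*+v^*)$. Pairing the equation with $z-x$ gives

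$$\|z-x\|^2=\langle z-x,u^*-a^*\rangle+\langle z-x,v^*-b^*\rangle,$$

and (4.1) follows from Lemma 3.1, applied to each term.

Now let $x^*\in(A\underset{ext}{+}B)(x)$ and $\varepsilon>0$. Fix $u^*\in A^\varepsilon x$ and $v^*\in B^\varepsilon x$ with $\|x^*-u^*-v^*\|\le\varepsilon$. By (4.1) and the triangle inequality,

$$\limsup_{\lambda,\mu}\,d\big((x,x^*),A_\lambda+B_\mu\big)\le\varepsilon+\sqrt{2\varepsilon}.$$

As $\varepsilon>0$ is arbitrary, $(x,x^*)\in A\underset{v}{+}B$. ■

The comparison theorem follows at once.

**Theorem 4.3** *The four operators in the chain*

$$A+B\ \subset\ \overline{A+B}\ \subset\ A\underset{ext}{+}B\ \subset\ A\underset{v}{+}B$$

*are monotone. If one of them is maximal monotone, then it equals all those to its right, and $A_\lambda+B_\mu$ graph-converges to it. In particular, if $\overline{A+B}$ is maximal monotone, then*

$$\overline{A+B}=A\underset{ext}{+}B=A\underset{v}{+}B .$$

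**Proof:** The last inclusion is Theorem 4.2, and the other two are clear from Section 3. The largest operator is monotone by Proposition 4.1, hence so are all four. A maximal monotone operator equals each of its monotone extensions. The convergence then follows from Proposition 4.1. ■

Theorem 4.3 contains Theorems 4.9, 4.11, 4.12 and 4.13 and Corollary 4.10 of [10]. It also recovers the inclusion of [6] and, in the present setting, the monotonicity of the extended sum proved in [8].

**Remark 4.4** With $\varepsilon=0$, (4.1) shows that each point of $A+B$ is within $O(\sqrt{\lambda+\mu})$ of $A_\lambda+B_\mu$. The constant $1/4$ in (4.1) cannot be lowered, even in the Euclidean plane $X=\mathbf C$. Indeed, given $\lambda=\mu>0$, let $Az:=1+iz/\sqrt{2\lambda}$ and $Bz:=-Az$. Both maps are affine with skew linear part, hence maximal monotone. From (2.1) one finds

$$(A_\lambda+B_\lambda)z=c\,(z-i\sqrt{2\lambda}),\qquad c:=\frac{2}{2+\lambda}.$$

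The distance from $(0,0)$ to this graph is $c\sqrt{2\lambda}/(1+c)$. So, for $x=0$, $u^*=1$, $v^*=-1$ and $\varepsilon=0$, the left side of (4.1) is $8\lambda/(4+\lambda)^2$ and the right side is $\lambda/2$. Their ratio tends to $1$ as $\lambda\downarrow0$.

## 5 Sums of subdifferentials of convex functions

We finish with Theorem 5.1 and Corollary 5.2 of [10]. Their proof there goes through Mosco convergence and Attouch's theorem on the convergence of subdifferentials. In view of Theorem 4.3, it is enough to show that $\partial(f+g)$ lies in the extended sum. This inclusion is known from the formula of Hiriart-Urruty and Phelps [9] (see [11]), and we include the usual duality argument for completeness.

We use two standard facts. The subdifferential of a proper lower semicontinuous convex function is maximal monotone [13]. Also, if a convex function $h\not\equiv+\infty$ has a continuous affine minorant, then its Fenchel biconjugate $h^{**}$ is its lower semicontinuous hull (the Fenchel-Moreau theorem, [15, Section 2.3]).

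**Theorem 5.1** *Let $f,g:X\to\mathbf R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with $\mathrm{dom}f\cap\mathrm{dom}\,g\ne\emptyset$. Then*

$$\partial(f+g)=\partial f\underset{ext}{+}\partial g=\partial f\underset{v}{+}\partial g,$$

*and $(\partial f)_\lambda+(\partial g)_\mu$ graph-converges to $\partial(f+g)$.*

**Proof:** Let $x^*\in\partial(f+g)(x)$, and define a convex function on $X^*$ by

$$h(w^*):=\inf\{f^*(u^*)+g^*(v^*):u^*+v^*=w^*\}.$$

Its conjugate is $f^{**}+g^{**}=f+g$, and it is minorized by $\langle x,\cdot\rangle-f(x)-g(x)$. So the lower semicontinuous hull of $h$ is $(f+g)^*$, whose value at $x^*$ is $\langle x,x^*\rangle-f(x)-g(x)$. Hence there are $u_n^*,v_n^*$ with $u_n^*+v_n^*\to x^*$ such that the nonnegative numbers

$$\alpha_n:=f(x)+f^*(u_n^*)-\langle x,u_n^*\rangle,\qquad\beta_n:=g(x)+g^*(v_n^*)-\langle x,v_n^*\rangle$$

satisfy $\alpha_n+\beta_n\to0$. For $(y,y^*)\in\partial f$ we have

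$$\langle y-x,y^*-u_n^*\rangle\ge f(y)-f(x)-\langle y-x,u_n^*\rangle\ge-\alpha_n,$$

and likewise for $g$. Thus, for each $\varepsilon>0$, we have $u_n^*\in(\partial f)^\varepsilon x$ and $v_n^*\in(\partial g)^\varepsilon x$ for all large $n$. This proves that $\partial(f+g)\subset\partial f\underset{ext}{+}\partial g$.

The left side of this inclusion is maximal monotone, and the right side is monotone by Theorem 4.3. They are therefore equal, and Theorem 4.3 gives the remaining assertions. ■

Since $(\partial f)_\lambda$ is the subdifferential of the Moreau-Yosida regularization $f_\lambda$, the last assertion is the convergence of $\partial f_\lambda+\partial g_\mu$ stated in [10].

## References

[1] H. Attouch, J.-B. Baillon and M. Théra, "Variational sum of monotone operators", *J. Convex Anal.* 1 (1994) 1–29.

[2] H. Brezis, M.G. Crandall and A. Pazy, "Perturbations of nonlinear maximal monotone sets in Banach space", *Comm. Pure Appl. Math.* 23 (1970) 123–144.

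[3] F.E. Browder, "Nonlinear maximal monotone operators in Banach space", *Math. Ann.* 175 (1968) 89–113.

[4] O. Bueno, Y. García and M. Marques Alves, "Lower limits of type (D) monotone operators in general Banach spaces", arXiv:1412.6195.

[5] R.S. Burachik, A.N. Iusem and B.F. Svaiter, "Enlargement of monotone operators with applications to variational inequalities", *Set-Valued Anal.* 5 (1997) 159–180.

[6] Y. García, "New properties of the variational sum of monotone operators", *J. Convex Anal.* 16 (2009) 767–778.

[7] Y. García and M. Lassonde, "Representable monotone operators and limits of sequences of maximal monotone operators", *Set-Valued Var. Anal.* 20 (2012) 61–73.

[8] Y. García, M. Lassonde and J.P. Revalski, "Extended sums and extended compositions of monotone operators", *J. Convex Anal.* 13 (2006) 721–738.

[9] J.-B. Hiriart-Urruty and R.R. Phelps, "Subdifferential calculus using ε-subdifferentials", *J. Funct. Anal.* 118 (1993) 154–166.

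[10] J.P. Revalski and M. Théra, "Variational and extended sums of monotone operators", in: *Ill-posed Variational Problems and Regularization Techniques*, Lect. Notes in Economics and Mathematical Systems 477, Springer-Verlag, 1999, pp. 229–246.

[11] J.P. Revalski and M. Théra, "Enlargements and sums of monotone operators", *Nonlinear Anal.* 48 (2002) 505–519.

[12] R.T. Rockafellar, "On the maximality of sums of nonlinear monotone operators", *Trans. Amer. Math. Soc.* 149 (1970) 75–88.

[13] R.T. Rockafellar, "On the maximal monotonicity of subdifferential mappings", *Pacific J. Math.* 33 (1970) 209–216.

[14] D. Torralba, *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*, Thèse, Université de Montpellier II, 1996.

[15] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
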